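\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}

\title{The cost of moving the eigenvalue spectrum of\\paired Gaussian matrices with a generalised inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rectangular matrix $Y$ of full rank has many generalised inverses $G$, and the pseudo-inverse $Y^\dagger$ is the one of least volume. For real or circular complex paired Gaussian matrices $X,Y$, not perfectly correlated and with a limiting dimensions ratio other than $1$, we ask how much volume is needed to place the eigenvalues of $XG$ in a given closed set, apart from zeros forced by the dimensions. We prove lower bounds and give matching constructions for two classes of sets. For convex sets (conjugation-symmetric in the real case), the exponential rate is given by a mutual information and does not depend on the dimensions ratio. For sets which are rotation invariant about the centre of the spectral disc of $XY^\dagger$, it is an explicit Legendre transform with two transitions. In the convex case we also find the least Frobenius norm of asymptotically volume-optimal inverses, and the threshold at which it diverges.
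\end{abstract}

\section{Introduction}
Our subject is the product $XG$, where $X,Y$ are correlated rectangular random matrices and $G$ is an inverse of $Y$ which may be chosen after seeing both.

\begin{definition}[Paired Gaussian Matrices]\label{def:pair}
Let $\F$ be $\mathbb{R}$ or $\mathbb{C}$, and fix $\sigma_x,\sigma_y>0$ and $\tau\in\F$ with $|\tau|<1$. Matrices $X,Y\in\F^{N\times P}$ are paired Gaussian if the pairs $(x,y)=(X_{i\mu},Y_{i\mu})$ are i.i.d.\ centred Gaussian vectors, circularly symmetric when $\F=\mathbb{C}$, with
$$\mathbb{E}|x|^2=\sigma_x^2/N,\qquad \mathbb{E}|y|^2=\sigma_y^2/N,\qquad \mathbb{E}\,x\bar y=\tau\sigma_x\sigma_y/N.$$
\end{definition}

\begin{definition}[Generalised Inverse]\label{def:inv}
An inverse of $Y$ is any $G\in\F^{P\times N}$ with $YGY=Y$. Almost surely this means $YG=I$ if $N<P$, and $GY=I$ if $P<N$. We write $\Lambda(G)$ for the $n=\min\{N,P\}$ eigenvalues of $XG$ which remain after discarding the $N-n$ zeros forced by its rank.
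\end{definition}

\begin{definition}[Cost]\label{def:cost}
For a matrix $H$ of rank $n$ with singular values $s_1(H)\ge s_2(H)\ge\cdots$, let $\ell(H)=\sum_{i\le n}\log s_i(H)^2$ be the logarithm of its squared volume \cite{benisrael}. The cost of an inverse $G$, and that of a set $\Omega\subset\mathbb{C}$, are
$$\cE(G)=\ell(G)-\ell(Y^\dagger),\qquad \cC(\Omega)=\inf\left\{\cE(G):\Lambda(G)\subset\Omega\right\}.$$
\end{definition}

The cost $\cE$ is non-negative and vanishes only at the pseudo-inverse $Y^\dagger$ \cite{penrose}. Throughout, $N\to\infty$ and $P/N\to\alpha\in(0,\infty)\setminus\{1\}$, and we denote
$$\beta=\max\{\alpha,1/\alpha\},\qquad c=\frac{\sigma_x}{\sigma_y}\tau,\qquad \gamma=\frac{\sigma_x}{\sigma_y}\sqrt{1-|\tau|^2}.$$

Cohen \cite{cohen} showed, assuming a conjecture on outliers, that $\Lambda(Y^\dagger)$ fills the disc $|\lambda-c|\le\gamma/\sqrt{\beta-1}$. For $\F=\mathbb{C}$ the disc also follows from the induced spherical ensemble of \cite{ff}. Cohen's argument rests on the correlation coefficient $\tau_\lambda$ of $y$ and $x-\lambda y$, in terms of which the disc is $|\tau_\lambda|^2\le1/\beta$. We ask how far this spectrum can be improved by choosing another inverse, and find that the same coefficient governs the answer.

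Choosing a right inverse so that $XG$ is stable is the basic step of data-driven control \cite{depersis,vanwaarde}. Pole placement tells us when a spectrum can be assigned \cite{wonham,bianchin}, but not at what cost. Minimising the size of the solution is a non-convex problem, usually treated by local algorithms \cite{katewa,gillis}. Norms of other generalised inverses of a Gaussian matrix were computed in \cite{dg}, with no constraint on a spectrum. We know of no earlier asymptotically exact cost for such a constraint. None of our proofs uses the conjecture of \cite{cohen}.

\section{Results}
Let $\Omega\subset\mathbb{C}$ be a fixed non-empty closed set, and denote its normalised distance from the centre by
$$\delta=\operatorname{dist}(c,\Omega)/\gamma.$$
We call $\Omega$ a \emph{convex target} if it is convex and, when $\F=\mathbb{R}$, symmetric under conjugation. An event holds with high probability (w.h.p.) if its probability tends to $1$, and $\OP,\oP$ denote orders in probability. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Constants $C$ do not depend on $N$.

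\begin{theorem}\label{th1}
For paired Gaussian matrices and a convex target $\Omega$, w.h.p.
\begin{equation}\label{eq:convex}
\left|\cC(\Omega)-n\log\left(1+\delta^2\right)\right|\le C\log n.
\end{equation}
Moreover, for every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that w.h.p.\ some inverse satisfies $\Lambda(G)\subset\Omega$, $\cE(G)\le n\log(1+\delta^2)+\varepsilon n$ and $\|G\|\le C_\varepsilon\|Y^\dagger\|$.
\end{theorem}
The rate does not depend on $\alpha$, although the disc does. It equals the minimum over $\lambda\in\Omega$ of $-\log(1-|\tau_\lambda|^2)$, which is the mutual information of $y$ and $x-\lambda y$ for $\F=\mathbb{C}$, and twice that for $\F=\mathbb{R}$. For example, making $XG$ nilpotent costs $-\log(1-|\tau|^2)$ per dimension. The vanishing of the rate for $c\in\Omega$ reflects the familiar instability of non-normal spectra \cite{sniady,gwz}. The lower bound shows where that instability stops helping.

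\begin{corollary}\label{cor1}
For every $\varepsilon>0$, the least spectral radius of $XG$ over inverses with $\cE(G)\le\varepsilon n$ converges in probability to $\max\left\{0,|c|-\gamma\sqrt{e^\varepsilon-1}\right\}$.
\end{corollary}

A set which surrounds the centre is cheaper than its nearest point. To state its cost, let $\mu_\beta$ be the probability measure on $[0,\pi/2]$ with an atom of mass $(2-\beta)_+$ at $0$ and with density
$$\frac{\sqrt{\left(4(\beta-1)-\beta^2\cos^2\theta\right)_+}}{\pi\sin\theta}.$$
Put $f_0=f_1=0$ and, for $0<t<1$,
\begin{equation}\label{eq:f}
f_t(\theta)=\min_{0\le\phi\le\theta}\left[-(1-t)\log\cos^2\phi-t\log\cos^2(\theta-\phi)\right].
\end{equation}

\begin{theorem}\label{th2}
For paired Gaussian matrices, if $\Omega$ is invariant under rotations about $c$ and $\delta>0$, then in probability
\begin{equation}\label{eq:radial}
\frac{\cC(\Omega)}{n}\longrightarrow J_\beta(\delta)=\max_{0\le t\le1}\left[t\log\delta^2+\int f_t\,d\mu_\beta\right].
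\end{equation}
Denoting $\delta_\beta^2=(\beta-1)^{\beta-1}/\beta^\beta$, we have $J_\beta(\delta)=0$ iff $\delta\le\delta_\beta$, and $J_\beta(\delta)=\log\delta^2$ iff $\delta\ge1/\delta_\beta$. In all cases $J_\beta(\delta)<\log(1+\delta^2)$.
\end{theorem}
Thus convexity cannot be dropped from Theorem~\ref{th1}. Since $\delta_\beta^2<1/(\beta-1)$, even moving the eigenvalues to the boundary of their own disc has a positive rate. Together, the two theorems give the best possible bounds in terms of the distance alone.

\begin{corollary}\label{cor2}
For $\F=\mathbb{C}$ and any non-empty closed $\Omega$ with $\delta>0$,
$$J_\beta(\delta)-\oP(1)\le\cC(\Omega)/n\le\log(1+\delta^2)+\oP(1).$$
For every $\delta$, each bound is attained by some $\Omega$.
\end{corollary}

We next ask how large the optimal inverses are. For a convex target, call a sequence of random inverses \emph{volume-optimal} if $\Lambda(G)\subset\Omega$ w.h.p.\ and $\cE(G)/n\to\log(1+\delta^2)$ in probability. Denote
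\begin{equation}\label{eq:rho}
\rho_\beta(\delta)=\begin{cases}\dfrac{(\beta-1)(1+\delta^2)}{\beta-1-\delta^2}&\text{if }\delta^2<\beta-1,\\[2mm] \infty&\text{if }\delta^2\ge\beta-1.\end{cases}
\end{equation}

\begin{theorem}\label{th3}
For paired Gaussian matrices and a convex target, every volume-optimal sequence satisfies $\|G\|_F^2/\|Y^\dagger\|_F^2\ge\rho$ w.h.p., for each $\rho<\rho_\beta(\delta)$. If $\delta^2<\beta-1$, there is a volume-optimal sequence for which this ratio converges in probability to $\rho_\beta(\delta)$.
\end{theorem}
A second disc therefore appears. The pseudo-inverse spreads the eigenvalues over $|\tau_\lambda|^2\le1/\beta$. They can all be gathered at a point $\lambda\in\F$, at the optimal rate and with a bounded norm ratio, iff $|\tau_\lambda|^2<1-1/\beta$.

\begin{corollary}\label{cor3}
For a convex target, the infimum of $\|G\|_F^2/\|Y^\dagger\|_F^2$ over all inverses with $\Lambda(G)\subset\Omega$ lies between $1+\delta^2-\oP(1)$ and $\rho_\beta(\delta)+\oP(1)$. In particular, it tends to $1$ iff $c\in\Omega$.
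\end{corollary}
Unlike the theorems, this corollary leaves a gap when $\delta>0$, and we do not determine the infimum there. The non-circular complex pairs allowed in \cite{cohen} are also not covered.

\section{Proofs}
If $P<N$, then $\Lambda(G)$ is the spectrum of $GX$, so transposing reduces to the case $N<P$. Multiplying $X,Y$ by a common scalar changes none of the statements. Finally, $X=cY+\gamma W$ with $W$ an independent copy of $Y$, so that $XG=cI+\gamma WG$. We may therefore assume that $n=N<P$, that $\Lambda(G)$ is the spectrum of $WG$, and that $\delta=\operatorname{dist}(0,\Omega)$. The matrices $W,Y$ are independent and \emph{standard}, meaning that their entries are i.i.d.\ centred Gaussians over $\F$ of variance $1/N$. Denote $m=P-N$. For $\F=\mathbb{R}$, ``unitary'' means orthogonal.

We use the following facts \cite{bs,edelman}. A $d\times k$ Gaussian matrix with unit variances, $k\le d$ and $d\to\infty$, has all its singular values within $\sqrt k+\oP(\sqrt d)$ of $\sqrt d$. In particular $\|W\|,\|Y\|,\|Y^\dagger\|\le C$ w.h.p. The eigenvalues of $YY^*$ follow a Marchenko--Pastur law, and $\|Y^\dagger\|_F^2/N\to1/(\beta-1)$. A standard $N\times N$ matrix has $s_{\min}\ge N^{-2}$ w.h.p. Also, $\ell(Y)$ is a constant plus a sum of logarithms of $N$ independent $\chi^2$ variables, each with more than $m$ degrees of freedom, so its variance is bounded.

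Two deterministic formulas will be used repeatedly. If $YG=I$, then $G-Y^\dagger$ has range in $\ker Y$, so $G^*G=(YY^*)^{-1}+(G-Y^\dagger)^*(G-Y^\dagger)$. Hence
\begin{equation}\label{eq:cost}
\cE(G)=\ell(G)+\ell(Y)=\sum_{i\le N}\log\left(1+s_i\big((G-Y^\dagger)(YY^*)^{1/2}\big)^2\right).
\end{equation}
Any two inverses satisfy $G=(I+(G-G_0)Y)G_0$. Since $s_i(I+D)\le1+s_i(D)$, and the product of the top $N$ singular values is submultiplicative,
\begin{equation}\label{eq:update}
\cE(G)\le\cE(G_0)+2\sum_{i\le N}\log\left(1+\|Y\|\,s_i(G-G_0)\right).
\end{equation}

All our constructions start from the next lemma. Its proof reveals a Haar matrix step by step, as is done for the matrix models of \cite{kn}.

\begin{lemma}\label{lem1}
Let $K=UH$, with $U$ a Haar unitary and $H$ a fixed invertible $N\times N$ matrix, and let $L$ be a fixed subspace of dimension $k$. If $(j+1)k\le N$, then $E_j=KL+\dots+K^jL$ is a uniformly distributed subspace of dimension $jk$, and $L\cap E_j=\{0\}$ almost surely.
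\end{lemma}
\begin{proof}
Put $E_0=L_0=\{0\}$ and $L_{i+1}=L+E_i$, so that $L_i\subset L_{i+1}$ and $E_i=U(HL_i)$. Suppose that $U$ has been revealed on $HL_i$, that $E_i$ is uniform of dimension $ik$, and that the rest of $U$ is conditionally a Haar isometry from $(HL_i)^\perp$ to $E_i^\perp$. If $(i+1)k\le N$, uniformity gives $L\cap E_i=\{0\}$ almost surely. Then $L_{i+1}$ has dimension $(i+1)k$ and is determined by what has been revealed. Now reveal $U$ on the orthogonal complement of $HL_i$ in $HL_{i+1}$. Its image is a uniform $k$-dimensional subspace of $E_i^\perp$, and the rest of $U$ is again Haar. So $E_{i+1}$ is uniform, completing the induction.
\end{proof}

The next two lemmas use classical feedback laws, the deadbeat controller \cite{kalman} and a case of Ackermann's formula \cite{ackermann}. Lemma~\ref{lem1} supplies the bounds on their size.

\begin{lemma}\label{lem2}
Let $M\in\F^{N\times N}$ and $B\in\F^{N\times k}$ be random matrices of full rank, whose joint law is invariant under left multiplication by any unitary. Let $F_j$ be spanned by the columns of $M^{-1}B,\dots,M^{-j}B$, with $F_0=\{0\}$. For $1\le j\le N/k$, almost surely $\dim F_j=jk$ and there is $Z_j\in\F^{k\times N}$ with
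$$Z_jM^{-1}B=-I,\qquad Z_jM^{-i}B=0\quad(2\le i\le j),\qquad \|Z_j\|\le\frac{\|M\|}{\xi\,s_{\min}(B)}.$$
Here $\xi$ is distributed as the least singular value of a $d\times k$ block of a Haar unitary, with $d=N-(j-1)k$. In particular, $M+BZ_j$ maps $F_i$ into $F_{i-1}$ for $1\le i\le j$.
\end{lemma}
\begin{proof}
Represent $(M,B)$ as $(UH,UB_0)$, with $U$ Haar and independent of $(H,B_0)$, and condition on the latter. Then $HM^{-i}B=K^{i-1}B_0$ for $K=U^*H^{-1}$. Apply Lemma~\ref{lem1} to this $K$, with $L$ the range of $B_0$. It gives $\dim F_j=jk$, and shows that the projection $\Pi$ onto $E_{j-1}^\perp$ is uniform of rank $d$. Take $Z_j=-(\Pi B_0)^\dagger\Pi H$, and let $\xi$ be the least singular value of $\Pi$ restricted to $L$.
\end{proof}

For $d=k=1$ we have $1/\xi=\OP(\sqrt N)$. If $d\ge2k$ and $d\to\infty$, then $1/\xi\le C\sqrt{N/d}$ w.h.p. To see this, write $k$ Haar columns as $\Gamma(\Gamma^*\Gamma)^{-1/2}$ with $\Gamma$ Gaussian, and use the singular value bounds above.

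\begin{lemma}\label{lem3}
Let $G_0$ be an inverse of $Y$ which is a measurable function of $(Y,W^*W)$. Suppose that $WG_0$ is almost surely invertible and that $\|G_0\|\le N^3$ w.h.p. For every $r\ge0$, w.h.p.\ there is an inverse $G$ with $\det(\lambda I-WG)=\lambda^N-r^N$ and
$$\cE(G)\le\cE(G_0)+\log^+\frac{r^{2N}}{|\det WG_0|^2}+C\log N.$$
\end{lemma}
\begin{proof}
Choose a unit vector $v\in\ker Y$ as a function of $Y$, and put $M=WG_0$, $b=Wv$ and $q=M^{-1}b$. Then $\|b\|\to1$ in probability, and the law of $(M,b)$ is left invariant. Lemma~\ref{lem2} with $k=1$, $j=N$ gives a row $z$ such that $M+bz$ is nilpotent and $\|z\|\le\OP(\sqrt N)\|M\|$.

In the representation $(M,b)=(UH,Ub_0)$, the vector $q=H^{-1}b_0$ does not involve $U$. By Lemma~\ref{lem1}, the vectors $Mq,\dots,M^{N-1}q$ span a uniform hyperplane independent of $q$. So there is a row $z'$ which vanishes on them, with $z'q=1$ and $\|z'\|=\OP(\sqrt N)/\|q\|\le\OP(\sqrt N)\|M\|$.

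Denote $p(\lambda)=\det(\lambda I-M)$. By the matrix determinant lemma, for $\zeta\in\F$,
$$\det\left(\lambda I-M-b(z+\zeta z')\right)=\lambda^N-\zeta\,p(\lambda)\,z'(\lambda I-M)^{-1}Mq.$$
At infinity, $z'(\lambda I-M)^{-1}Mq=\sum_{i\ge1}\lambda^{-i}z'M^iq=O(|\lambda|^{-N})$. The polynomial $p(\lambda)z'(\lambda I-M)^{-1}Mq$ is therefore constant, and its value at $0$ is $-p(0)$. Take $\zeta=-r^N/p(0)$ and $G=G_0+v(z+\zeta z')$. This is a rank one change whose norm is w.h.p.\ at most $N^4\max\{1,|\zeta|\}$, so \eqref{eq:update} gives the bound.
\end{proof}

We prove Theorem~\ref{th1} by rotating the pair $W,Y$ so that the nearest point of the target becomes the centre. Let $\omega$ be the point of the convex target nearest to $0$. It lies in $\F$, and $|\omega|=\delta$. With $\kappa=\sqrt{1+\delta^2}$, define
\begin{equation}\label{eq:rotation}
W'=\frac{W-\omega Y}{\kappa},\qquad Y'=\frac{Y+\bar\omega W}{\kappa},\qquad\text{so that}\qquad Y=\frac{Y'-\bar\omega W'}{\kappa}.
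\end{equation}
The transformation is unitary, so $W',Y'$ are again independent and standard. Let $\cE'$ denote the cost of an inverse of $Y'$. If $YG=I$ and $Y'G$ is invertible, then $G'=G(Y'G)^{-1}$ is an inverse of $Y'$, and \eqref{eq:cost} gives
\begin{equation}\label{eq:identity}
\cE(G)=\cE'(G')+\log|\det Y'G|^2+\Theta,\qquad\Theta=\ell(Y)-\ell(Y').
\end{equation}
The term $\Theta$ does not depend on $G$. It has mean zero and bounded variance, so $\Theta=\OP(1)$.

\begin{proof}[Proof of Theorem~\ref{th1}, lower bound]
By convexity, every $\lambda\in\Omega$ satisfies $\mathrm{Re}(\bar\omega\lambda)\ge\delta^2$. If $\Lambda(G)\subset\Omega$, each eigenvalue of $Y'G=(I+\bar\omega WG)/\kappa$ therefore has modulus at least $\kappa$. By \eqref{eq:identity},
\begin{equation}\label{eq:lower}
\cE(G)\ge\cE'(G')+N\log(1+\delta^2)+\Theta,
\end{equation}
and $\cE'(G')\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}, upper bound]
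Let $G'$ be any inverse of $Y'$ for which $M'=W'G'$ is nilpotent, and put
\begin{equation}\label{eq:back}
G=\kappa\,G'(I-\bar\omega M')^{-1}.
\end{equation}
By \eqref{eq:rotation}, $YG=I$, and $WG-\omega I=\kappa^2M'(I-\bar\omega M')^{-1}$ is nilpotent. So all eigenvalues of $WG$ equal $\omega$. Also $\det Y'G=\kappa^N$ and $G(Y'G)^{-1}=G'$, so \eqref{eq:lower} is an equality. Lemma~\ref{lem3}, applied to $W',Y'$ with $G_0=Y'^\dagger$ and $r=0$, provides such a $G'$ with $\cE'(G')\le C\log N$. This proves \eqref{eq:convex}.
\end{proof}

For the remaining constructions, let the columns of $Q\in\F^{P\times m}$ be an orthonormal basis of $\ker Y'$, chosen as a function of $Y'$, and denote
\begin{equation}\label{eq:AB}
A=W'Y'^\dagger,\qquad B=W'Q.
\end{equation}
Then $B$ is standard and independent of $(A,Y')$, the law of $(A,B)$ is left invariant, and $\|A\|,\|B\|\le C$ w.h.p. The inverses of $Y'$ are the matrices $G'=Y'^\dagger+QZ$, and $W'G'=A+BZ$.

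\begin{proof}[Proof of Theorem~\ref{th1}, inverses of bounded norm]
Let $k=\lfloor\eta N\rfloor$, for a fixed $\eta>0$ so small that $5k\le\min\{N,m\}$, and let $j=\lfloor N/k\rfloor-1$. Then $k\le N-jk<2k$. In this proof $C$ does not depend on $\eta$. Split $B=[B_1,B_2]$, where $B_1$ has $k$ columns. Lemma~\ref{lem2} for $(A,B_1)$ has $d\ge2k$. It gives $Z_j$ with $\|Z_j\|\le C\eta^{-1/2}$ w.h.p., such that $M_1=A+B_1Z_j$ maps $F_i$ into $F_{i-1}$ for $i\le j$.

Let $\Pi$ be the projection onto $F_j^\perp$. It is independent of $B_2$, and its rank is less than $2k\le(m-k)/2$. So $\Pi B_2$ maps onto $F_j^\perp$, and $\|(\Pi B_2)^\dagger\|\le C$ w.h.p. Put
$$M'=M_1-B_2(\Pi B_2)^\dagger\Pi M_1.$$
This matrix agrees with $M_1$ on $F_j$ and has range in $F_j$, so $M'^{\,j+1}=0$. It has the form $A+BZ$, where $Z$ has rank at most $3k$ and $\|Z\|\le C\eta^{-1/2}$. By \eqref{eq:update}, the corresponding inverse has $\cE'(G')\le6\eta N\log(1+C\eta^{-1/2})$, which is below $\varepsilon N/2$ for small $\eta$. The inverse \eqref{eq:back} then has the required cost and spectrum. Its norm is at most $\kappa\|G'\|\sum_{i=0}^j(\delta\|M'\|)^i$, which is bounded in $N$ because $j\le2/\eta$. Finally, $\|Y^\dagger\|\ge1/\|Y\|\ge1/C$.
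\end{proof}

Corollary~\ref{cor1} follows by taking $\Omega=\{|\lambda|\le r\}$ in the original coordinates. Then $\delta=(|c|-r)_+/\gamma$, and $\log(1+\delta^2)$ is below or above $\varepsilon$ according as $r$ is above or below $|c|-\gamma\sqrt{e^\varepsilon-1}$.

We prove Theorem~\ref{th2} by reducing it to a problem about two subspaces. Let $\theta_1,\dots,\theta_N$ be the principal angles between the ranges of $Y^*$ and $W^*$. Almost surely they are below $\pi/2$. Choose, as functions of these ranges, orthonormal bases $y_i$ and $w_i$ with $y_i^*w_i=\cos\theta_i$ and $y_i^*w_j=0$ for $i\ne j$. Let $\hat Y,\hat W$ have rows $y_i^*,w_i^*$. For $V\in\F^{P\times N}$ with $V^*V=I$, denote
$$a(V)=-\log|\det\hat YV|^2,\qquad a'(V)=-\log|\det\hat WV|^2.$$
Every inverse has the form $G=V(YV)^{-1}$, where $V$ is an orthonormal basis of its range. Denoting $\Delta=N\log\delta^2+\ell(Y)-\ell(W)=N\log\delta^2+\OP(1)$, we have
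\begin{equation}\label{eq:aa}
\cE(G)=a(V),\qquad\log\frac{\delta^{2N}}{|\det WG|^2}=a'(V)+\Delta-a(V).
\end{equation}

For $t\in[0,1]$, split $\theta_i=\phi_i+\psi_i$ into non-negative angles with
\begin{equation}\label{eq:tan}
(1-t)\tan\phi_i=t\tan\psi_i.
\end{equation}
The splitting is unique and continuous in $t$, and \eqref{eq:tan} is the stationarity condition of the convex problem \eqref{eq:f}. Let $v_i$ be the unit vector on the arc from $y_i$ to $w_i$ at angle $\phi_i$ from $y_i$, and let $V_t$ have the orthonormal columns $v_i$. Then $a(V_t)=-\sum_i\log\cos^2\phi_i$ and $a'(V_t)=-\sum_i\log\cos^2\psi_i$, so
$$(1-t)a(V_t)+ta'(V_t)=\sum_if_t(\theta_i).$$

\begin{proof}[Proof of Theorem~\ref{th2}, lower bound]
Consider the matrix
$$\Psi=(1-t)\sum_i\frac{y_iy_i^*}{\cos^2\phi_i}+t\sum_i\frac{w_iw_i^*}{\cos^2\psi_i}.$$
It is block diagonal for the mutually orthogonal spaces $\operatorname{span}\{y_i,w_i\}$, and vanishes on their complement. If $\theta_i=0$, the block is the scalar $1$. Otherwise, in an orthonormal basis starting with $v_i$, the vectors $y_i/\cos\phi_i$ and $w_i/\cos\psi_i$ are $(1,-\tan\phi_i)$ and $(1,\tan\psi_i)$. By \eqref{eq:tan}, the block is $\operatorname{diag}(1,\tan\phi_i\tan\psi_i)$. As $\phi_i+\psi_i\le\pi/2$, we conclude that $\Psi\le I$.

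Let $G=V(YV)^{-1}$ have $\Lambda(G)\subset\Omega$. Then $|\det WG|\ge\delta^N$, so $a(V)\ge a'(V)+\Delta$ by \eqref{eq:aa}. Concavity of $\log\det$ gives
$$0\ge\log\det V^*\Psi V\ge(1-t)\left(a(V_t)-a(V)\right)+t\left(a'(V_t)-a'(V)\right).$$
Hence $\cE(G)\ge(1-t)a(V)+t(a'(V)+\Delta)\ge t\Delta+\sum_if_t(\theta_i)$ for every $t$. That is,
\begin{equation}\label{eq:finite}
\cC(\Omega)\ge\max_{0\le t\le1}\Big[t\Delta+\sum_if_t(\theta_i)\Big].
\end{equation}
The limit of the right side is computed below.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}, upper bound]
We show that \eqref{eq:finite} is an equality up to $C\log N$. Denote $g(t)=a'(V_t)+\Delta-a(V_t)$. Choose $t=0$ if $g(0)\le0$. Otherwise choose $t=1$ if $g(1)\ge0$, and in the remaining case choose the first zero of $g$. In each case $g(t)_+=tg(t)$.

The inverse $G_0=V_t(YV_t)^{-1}$ is a function of $(Y,W^*W)$, and $WG_0$ is invertible. The matrix $W\hat Y^*$ has the singular values of a standard $N\times N$ matrix. With the cosines in decreasing order,
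\begin{equation}\label{eq:cos}
\cos\theta_i=s_i(\hat W\hat Y^*)\ge s_i(W\hat Y^*)/\|W\|.
\end{equation}
So $\|G_0\|\le\|Y^\dagger\|/\min_i\cos\theta_i\le N^3$ w.h.p. Lemma~\ref{lem3} with $r=\delta$ places the spectrum on the circle $|\lambda|=\delta$, which is contained in $\Omega$. By \eqref{eq:aa}, its cost is at most
$$a(V_t)+g(t)_++C\log N=t\Delta+\sum_if_t(\theta_i)+C\log N,$$
as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}, the limit and its transitions]
For two independent uniform $N$-dimensional subspaces of $\F^P$ with $P/N\to\beta$, the empirical law of the principal angles converges weakly in probability to $\mu_\beta$. This is Wachter's law \cite{wachter,collins}, written in the variable $\theta$. We have
$$0\le f_t(\theta)\le f_t(\pi/2)=-t\log t-(1-t)\log(1-t),$$
so $f_t(\theta)$, which is jointly continuous for $0<t<1$, is also continuous at $t=0,1$. Therefore $\frac1N\sum_if_t(\theta_i)$ converges uniformly in $t$ to $\Phi(t)=\int f_t\,d\mu_\beta$. This proves \eqref{eq:radial}.

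The function $t\log\delta^2+f_t(\pi/2)$ has maximum $\log(1+\delta^2)$, attained only inside $(0,1)$. There $f_t(\theta)<f_t(\pi/2)$ for $\theta<\pi/2$, so $J_\beta(\delta)<\log(1+\delta^2)$.

By \eqref{eq:f}, $f_t(\theta)/t$ increases to $-\log\cos^2\theta$ as $t$ decreases to $0$. Hence $J_\beta(\delta)=0$ iff $\log\delta^2\le\int\log\cos^2\theta\,d\mu_\beta$. To evaluate the integral, the $\chi^2$ representation of Gaussian determinants gives
$$\frac1N\sum_i\log\cos^2\theta_i=\frac{\ell(W\hat Y^*)-\ell(W)}{N}=\frac1N\log\frac{N!\,m!}{P!}+\oP(1)\longrightarrow\log\delta_\beta^2.$$
It also gives $\ell(W\hat Y^*)/N\to-1$, which is the logarithmic moment of the square Marchenko--Pastur law. So the logarithm is uniformly integrable, in probability, for the singular values of $W\hat Y^*$, and by \eqref{eq:cos} also for the $\cos\theta_i$. The integral therefore equals $\log\delta_\beta^2$. Finally, $\Phi(t)=\Phi(1-t)$ gives $J_\beta(\delta)=\log\delta^2+J_\beta(1/\delta)$, which yields the second transition.
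\end{proof}

Corollary~\ref{cor2} follows because $\Omega$ contains a point at distance $\delta$ from $0$ and is contained in $\{|\lambda|\ge\delta\}$. These two sets attain the two bounds.

For Theorem~\ref{th3} we return to the notation of \eqref{eq:rotation} and \eqref{eq:AB}. Let $S=(Y'Y'^*)^{1/2}$ and $W_1=AS$. Then $W_1$ is a standard $N\times N$ matrix independent of $S$. For $u\in\mathbb{C}$, denote
$$T_u=S-uW_1=(I-uA)S.$$
We use two known results, conditionally on $S$. They hold for positive definite $S$ whose spectrum stays in a fixed compact subset of $(0,\infty)$, when the eigenvalue distribution of $S^2$ converges to a law $\nu$.
\begin{enumerate}
\item[(a)] For $\eta>0$, $\frac1N\tr(T_u^*T_u+\eta I)^{-1}$ converges in probability to a constant $h=h(\eta)>0$ which satisfies
$$h=\int\frac{d\nu(t)}{\eta(1+|u|^2h)+t/(1+|u|^2h)}.$$
This is the theorem of \cite{ds}; see also \cite[Eq.~2.5]{bc}.
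\item[(b)] If $|u|^2\int t^{-1}d\nu(t)<1$, then $\|T_u^{-1}\|\le C$ w.h.p.\ \cite[Proposition~2.1 and Section~3]{bc}.
\end{enumerate}
Here $\int t^{-1}d\nu=1/(\beta-1)$. Take $u=\bar\omega$, and let $h_0$ be the increasing limit of $h(\eta)$ as $\eta\downarrow0$. If $h_0$ is finite, (a) gives $h_0=(1+\delta^2h_0)/(\beta-1)$. Therefore
\begin{equation}\label{eq:h0}
\text{either}\quad h_0=\infty,\qquad\text{or}\quad\delta^2<\beta-1\ \text{ and }\ h_0=\frac{1}{\beta-1-\delta^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th3}, lower bound]
Let $G$ be volume-optimal, and denote $G'=G(Y'G)^{-1}$ and $D=(G'-Y'^\dagger)S$. By \eqref{eq:lower} and \eqref{eq:cost},
$$\sum_i\log\left(1+s_i(D)^2\right)=\cE'(G')=\oP(N).$$
So $D$ is the sum of a matrix of norm $\oP(1)$ and a matrix of rank $\oP(N)$. It follows that
$$\kappa\,YG'S=T_{\bar\omega}-\bar\omega W'D$$
has the same limiting singular value distribution as $T_{\bar\omega}$. Now $G=G'(YG')^{-1}$ and $G'^*G'\ge S^{-2}$, so for every $\eta>0$
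$$\frac1N\|G\|_F^2\ge\frac1N\left\|(YG'S)^{-1}\right\|_F^2\ge\kappa^2h(\eta)-\oP(1).$$
Divide by $\|Y^\dagger\|_F^2/N\to1/(\beta-1)$, let $\eta\downarrow0$, and use \eqref{eq:h0}.
\end{proof}

The rank one correction of Lemma~\ref{lem3} has a norm of order $\sqrt N$, comparable to $\|Y^\dagger\|_F$, so it does not attain $\rho_\beta(\delta)$. We keep it on a subspace where it is small, and elsewhere use only its lower triangular part.

\begin{proof}[Proof of Theorem~\ref{th3}, upper bound]
Fix $\delta<\delta'<\sqrt{\beta-1}$. By (b) and a finite covering of the disc, w.h.p.\ $\|(I-uA)^{-1}\|\le C$ for all $|u|\le\delta'$.

\emph{Step 1: a determinant estimate.} Given $Y'$, the rows of $A$ are independent centred Gaussians with covariance $S^{-2}/N$. Distinct principal minors of $A$ are then uncorrelated, as changing the sign of a row shows. Hence
$$\mathbb{E}\left[|\det(I-uA)|^2\,\middle|\,Y'\right]=\sum_{k\le N}|u|^{2k}\,k!\,e_k\left(S^{-2}/N\right)\le\sum_{k\ge0}\left(\frac{|u|^2\tr S^{-2}}{N}\right)^k,$$
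where $e_k$ is the $k$-th elementary symmetric function of the eigenvalues. The right side is bounded w.h.p.\ for $|u|=\delta'$, so the mean of $|\det(I-uA)|$ over this circle is $\OP(1)$. The function $\log|\det(I-uA)|$ is w.h.p.\ harmonic on the disc, and it vanishes at $0$. The mean of its modulus over the circle is thus twice that of its positive part. By the Poisson formula,
\begin{equation}\label{eq:det}
\log|\det(I-\bar\omega A)|=\OP(1).
\end{equation}

\emph{Step 2: the base inverse.} Denote $R=(I-\bar\omega A)^{-1}$, $\tilde A=AR$, $\tilde B=RB$, and
$$G_0=\kappa Y'^\dagger R,\qquad Q_0=Q+\bar\omega Y'^\dagger RB.$$
All of these have bounded norm w.h.p. By \eqref{eq:rotation}, $YG_0=I$, $YQ_0=0$ and $W'Q_0=\tilde B$. So every $Z\in\F^{m\times N}$ gives an inverse of $Y$,
$$G=G_0+\kappa Q_0Z,\qquad\text{with}\qquad WG-\omega I=\kappa^2(\tilde A+\tilde BZ).$$
By \eqref{eq:identity} and \eqref{eq:det}, $\cE(G_0)=N\log(1+\delta^2)+\OP(1)$. By (a), (b) and \eqref{eq:h0},
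$$\frac1N\|G_0\|_F^2=\frac{\kappa^2}{N}\|T_{\bar\omega}^{-1}\|_F^2\longrightarrow\frac{1+\delta^2}{\beta-1-\delta^2}.$$
It now suffices to find $Z$ with $\|Z\|_F=\oP(\sqrt N)$ for which $\tilde A+\tilde BZ$ is nilpotent. Indeed, all eigenvalues of $WG$ then equal $\omega$, and $\|G\|_F^2/\|Y^\dagger\|_F^2\to\rho_\beta(\delta)$. Also $\cE(G)\le\cE(G_0)+C\sqrt N\|Z\|_F$ by \eqref{eq:update}, so with \eqref{eq:lower} the sequence is volume-optimal.

\emph{Step 3: a rank one solution.} Let $b$ be the first column of $B$. Lemma~\ref{lem2} for $(A,b)$ gives a complete flag $F_1\subset\dots\subset F_N$ and a row $z=Z_N$ with $\|z\|=\OP(\sqrt N)$, such that $M=A+bz$ maps each $F_i$ into $F_{i-1}$. The same holds for
$$M(I-\bar\omega M)^{-1}=\tilde A+\tilde b\tilde z,\qquad\text{where}\quad\tilde b=Rb,\quad\tilde z=z(I-\bar\omega M)^{-1}=\sum_{k\ge0}\bar\omega^kzM^k.$$
Since $\det(I-uM)=1$, the Sherman--Morrison formula and the matrix determinant lemma give
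$$z(I-uM)^{-1}=\det(I-uA)\,z(I-uA)^{-1}.$$
Cauchy's estimate on $|u|=\delta'$ and Step 1 then yield $\|zM^k\|\le\Xi\,\delta'^{-k}$ for all $k$, with a single $\Xi=\OP(\sqrt N)$. In particular, $\|\tilde z\|=\OP(\sqrt N)$.

Let $r=\lfloor\min\{N,m\}/2\rfloor$ and $F=F_{N-r}$. On $F$, the row $z$ agrees with the row $Z_{N-r}$ of Lemma~\ref{lem2}. The norm of that row is bounded w.h.p., because $d=r+1$ is proportional to $N$. So $z$ and $M$ have bounded restrictions to the $M$-invariant space $F$, and $\|zM^k|_F\|\le C^{k+1}$. For any fixed $k_0$,
$$\|\tilde z|_F\|\le\sum_{k<k_0}\delta^kC^{k+1}+\Xi\sum_{k\ge k_0}(\delta/\delta')^k.$$
As $k_0$ is arbitrary, $\|\tilde z|_F\|=\oP(\sqrt N)$.

\emph{Step 4: the last $r$ columns.} Work in an orthonormal basis adapted to the flag, chosen as a function of $(A,b)$. In it, $\tilde A+\tilde b\tilde z$ is strictly upper triangular. Let $\Gamma$ be the lower triangular part of $\tilde b\tilde z$, including the diagonal, so that $\tilde A+\Gamma$ is also strictly upper triangular. Denote $\Sigma_j=\sum_{i\le j}|\tilde z_i|^2$. The block of $\tilde A$ with rows $\ge j$ and columns $\le j$ equals the same block of $-\tilde b\tilde z$. Therefore
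$$(1+\Sigma_j)\sum_{i\ge j}|\tilde b_i|^2\le\|\tilde b\|^2+\|\tilde A\|^2\le C,$$
and so
$$\|\Gamma\|_F^2=\sum_j|\tilde z_j|^2\sum_{i\ge j}|\tilde b_i|^2\le C\sum_j\frac{\Sigma_j-\Sigma_{j-1}}{1+\Sigma_j}\le C\log\left(1+\|\tilde z\|^2\right)=\OP(\log N).$$

Let $\tilde B_2$ consist of the last $r$ rows of $\tilde B=RB$. The last $r$ rows of $R$ have least singular value at least $1/\|I-\bar\omega A\|\ge1/C$, and they are independent of the last $m-1$ columns of $B$. Since $r\le m/2$, it follows that w.h.p.\ $\tilde B_2$ has full row rank and $\|\tilde B_2^\dagger\|\le C$.

Define $Z$ as follows. In its first $N-r$ columns, the first row is $(\tilde z_1,\dots,\tilde z_{N-r})$ and the other rows vanish. Its last $r$ columns are $\tilde B_2^\dagger\Gamma_{22}$, where $\Gamma_{22}$ is the bottom right $r\times r$ block of $\Gamma$. Then $\tilde A+\tilde BZ$ agrees with $\tilde A+\tilde b\tilde z$ in the first $N-r$ columns, and with $\tilde A+\Gamma$ in the bottom right block. It is strictly upper triangular, hence nilpotent, and $\|Z\|_F^2\le\|\tilde z|_F\|^2+C\|\Gamma\|_F^2=\oP(N)$.
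\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor3}]
The upper bound is Theorem~\ref{th3}. For the lower bound, convexity gives $\frac1N\tr WG\in\Omega$, so $|\tr WG|\ge N\delta$. Given $Y$, the variable $\tr WY^\dagger$ is centred with variance $\|Y^\dagger\|_F^2/N$, so it is $\OP(1)$. With $\Pi$ the projection onto $\ker Y$,
$$N\delta-\OP(1)\le\left|\tr W\Pi(G-Y^\dagger)\right|\le\|W\Pi\|_F\|G-Y^\dagger\|_F.$$
As $\|W\Pi\|_F^2/N\to\beta-1$, we get $\|G-Y^\dagger\|_F^2/N\ge\delta^2/(\beta-1)-\oP(1)$, uniformly in $G$. The claim follows from $\|G\|_F^2=\|Y^\dagger\|_F^2+\|G-Y^\dagger\|_F^2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{benisrael} A.~Ben-Israel. A volume associated with $m\times n$ matrices. \emph{Linear Algebra and its Applications}, 167:87--111, 1992.
\bibitem{penrose} R.~Penrose. A generalized inverse for matrices. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 51:406--413, 1955.
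\bibitem{cohen} U.~Cohen. Eigenvalue spectrum support of paired random matrices with pseudo-inverse. arXiv:2506.21244, 2025.
\bibitem{ff} J.~Fischmann and P.~J.~Forrester. One-component plasma on a spherical annulus and a random matrix ensemble. \emph{Journal of Statistical Mechanics}, P10003, 2011.
\bibitem{depersis} C.~De Persis and P.~Tesi. Formulas for data-driven control: stabilization, optimality, and robustness. \emph{IEEE Transactions on Automatic Control}, 65:909--924, 2020.
\bibitem{vanwaarde} H.~J.~van Waarde, J.~Eising, H.~L.~Trentelman, and M.~K.~Camlibel. Data informativity: a new perspective on data-driven analysis and control. \emph{IEEE Transactions on Automatic Control}, 65:4753--4768, 2020.
\bibitem{wonham} W.~M.~Wonham. On pole assignment in multi-input controllable linear systems. \emph{IEEE Transactions on Automatic Control}, 12:660--665, 1967.
\bibitem{bianchin} G.~Bianchin. Data-driven exact pole placement for linear systems. arXiv:2303.11469, 2023.
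\bibitem{katewa} V.~Katewa and F.~Pasqualetti. Minimum-gain pole placement with sparse static feedback. arXiv:1805.08762, 2018.
\bibitem{gillis} N.~Gillis and P.~Sharma. Minimal-norm static feedbacks using dissipative Hamiltonian matrices. arXiv:1907.06883, 2019.
\bibitem{dg} I.~Dokmani\'c and R.~Gribonval. Concentration of the Frobenius norm of generalized matrix inverses. \emph{SIAM Journal on Matrix Analysis and Applications}, 40:92--121, 2019.
\bibitem{sniady} P.~\'Sniady. Random regularization of Brown spectral measure. \emph{Journal of Functional Analysis}, 193:291--313, 2002.
\bibitem{gwz} A.~Guionnet, P.~M.~Wood, and O.~Zeitouni. Convergence of the spectral measure of non-normal matrices. \emph{Proceedings of the American Mathematical Society}, 142:667--679, 2014.
\bibitem{bs} Z.~Bai and J.~W.~Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, second edition, 2010.
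\bibitem{edelman} A.~Edelman. Eigenvalues and condition numbers of random matrices. \emph{SIAM Journal on Matrix Analysis and Applications}, 9:543--560, 1988.
\bibitem{kn} R.~Killip and I.~Nenciu. Matrix models for circular ensembles. \emph{International Mathematics Research Notices}, 2004(50):2665--2701, 2004.
\bibitem{kalman} R.~E.~Kalman. On the general theory of control systems. In \emph{Proceedings of the First IFAC Congress}, Moscow, 1960.
\bibitem{ackermann} J.~Ackermann. Der Entwurf linearer Regelungssysteme im Zustandsraum. \emph{Regelungstechnik}, 20:297--300, 1972.
\bibitem{wachter} K.~W.~Wachter. The limiting empirical measure of multiple discriminant ratios. \emph{Annals of Statistics}, 8:937--957, 1980.
\bibitem{collins} B.~Collins. Product of random projections, Jacobi ensembles and universality problems arising from free probability. \emph{Probability Theory and Related Fields}, 133:315--344, 2005.
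\bibitem{ds} R.~B.~Dozier and J.~W.~Silverstein. On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. \emph{Journal of Multivariate Analysis}, 98:678--694, 2007.
\bibitem{bc} C.~Bordenave and M.~Capitaine. Outlier eigenvalues for deformed i.i.d.\ random matrices. \emph{Communications on Pure and Applied Mathematics}, 69:2131--2194, 2016. Numbering as in arXiv:1403.6001.
\end{thebibliography}

\end{document}
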